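\documentclass{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{prob}[thm]{Problem}
\newtheorem{exmp}[thm]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Cp}{\overline{\mathbb{C}}_+}
\newcommand{\T}{^{\mathsf{T}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}_\perp}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\re}{Re}

\title{Admissible Projection Operators for the Orbital Stabilization\\ of Point-to-Point Maneuvers}
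\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A point-to-point maneuver between two linearly stabilizable equilibria can be orbitally stabilized by projecting the state onto the maneuver and feeding the resulting error back through a scheduled gain. This paper asks which projection operators can be used in such a controller. The answer involves the exponential rate $\lambda$ at which the maneuver leaves its initial equilibrium, and the closed right half-plane zeros $z_j$ of the linearization there, with the projection regarded as an output. The sufficient Lyapunov conditions of S{\ae}tre and Shiriaev are shown to be feasible if and only if no $z_j$ is at the origin and $\lambda\sum_j 1/z_j<1$, in which case two linear matrix inequalities yield a gain. If linear filter states may be added to the controller, then the orbit can be made exponentially stable if and only if no $z_j$ lies in $[0,\lambda]$. The two conditions coincide, and thus also settle exponential stabilizability by a static gain, when at most one zero has positive real part. This covers all configuration-based projections for mechanical systems with one degree of underactuation. An example shows that the static problem is in general not decided by $\lambda$ and the zeros alone.
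\end{abstract}

\noindent\emph{Key words:} Orbital stabilization; Underactuated mechanical systems; Non-minimum phase zeros; Popov criterion; Piecewise linear systems.

\section{Introduction}

A \emph{point-to-point} (PtP) maneuver takes a system from one state of rest to another along a known curve. When its timing is unimportant, one may stabilize the curve itself, the \emph{orbit}, by time-invariant feedback. The controller must then read off from the state how far the motion has progressed. The map which does so is called a \emph{projection operator}. In practice one would like it to be simple, for instance a single measured angle or position.

Controllers of this kind go back to the maneuver regulation scheme of \citet{HH}, which \citet{AM} extended to a class of non-minimum phase systems. In that scheme the operator is dictated by the Lyapunov function of a tracking controller. For periodic motions, on the other hand, designs based on a transverse linearization \citep{SFG} can be carried out for any operator \citep{SS20}. The choice is then harmless as far as existence is concerned. Whichever operator is used, a smooth feedback which generates the motion agrees to first order with a feedforward term plus a gain acting on the projection error.

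\citet{SS} brought the same freedom to PtP maneuvers. For any operator, they showed that the orbit is exponentially stable if one matrix function satisfies a projected Lyapunov differential equation along the orbit and an algebraic Lyapunov equation at each end. They also proposed a semidefinite program which searches for such a function together with a gain, and they observed in an example that the required gain depends on the operator. These conditions are sufficient only. If the search fails, one cannot tell whether the cause is the discretization, the form of the Lyapunov function, or the operator itself. We know of no earlier result on when the conditions are feasible, or on whether an operator can be unusable.

The difficulty is that the operator saturates at the two equilibria, so that the first approximation of the closed loop is piecewise linear there. Such a system can be unstable even when both of its pieces are stable \citep{CFPT}. Stabilizability of bimodal systems with a scalar input has been characterized by \citet{CHS}, but their test does not apply here, since the target is a ray and one gain must serve both pieces.

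\textbf{Contributions.} We show that the usability of an operator is governed by its non-minimum phase zeros at the \emph{initial} equilibrium, measured against the rate at which the maneuver departs. The results are:
\begin{enumerate}
\item A necessary and sufficient condition for the feasibility of the conditions of \citet{SS}, and a design by two linear matrix inequalities (LMIs) which succeeds whenever it holds; see Theorem~\ref{thm:cert} and Proposition~\ref{prop:design} in Section~\ref{sec:main}.
\item A necessary and sufficient condition for exponential orbital stabilizability with a given operator, when linear filter states are allowed in the controller; see Theorem~\ref{thm:dyn} in Section~\ref{sec:main}.
\item An explicit list of the configuration-based operators for which no exponentially stabilizing gain, static or dynamic, exists in mechanical systems with one degree of underactuation; see Proposition~\ref{prop:mech} in Section~\ref{sec:mech}.
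\end{enumerate}
No controllability along the maneuver is assumed. The proofs are collected in the Appendix.

\textbf{Notation.} $\Cp$ is the closed right half-plane, $\sym[M]=M+M\T$, and $\col(x,y)$ stacks two columns. We write $M\succ0$ ($M\succeq0$) for a symmetric positive (semi)definite matrix. A real square matrix $Z$ is \emph{accretive} if $\sym[Z]\succeq0$; its spectrum then lies in $\Cp$. A prime denotes $d/ds$, and $Dh$ is the Jacobian matrix of $h$. Empty sums equal zero.

\section{Problem formulation}

Let the system
\begin{equation}\label{eq:sys}
\dot x=f(x)+B(x)u,\qquad x\in\R^n,\quad u\in\R^m,
\end{equation}
have $\mathcal C^2$ coefficients. The objects in this section are those of \citet{SS}, except for the filter in \eqref{eq:dynlaw}.

\begin{defn}
Let $\cS=[s_\alpha,s_\omega]$. A \emph{PtP maneuver} consists of an injective $\mathcal C^2$ curve $x_\star:\cS\to\R^n$ with $\cF(s):=x_\star'(s)\ne0$, and $\mathcal C^1$ functions $u_\star:\cS\to\R^m$ and $\rho:\cS\to\R$. The function $\rho$ vanishes at $s_\alpha$ and $s_\omega$, is positive in between, and
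\begin{equation}\label{eq:man}
\cF(s)\rho(s)=f(x_\star(s))+B(x_\star(s))u_\star(s).
\end{equation}
Moreover, the Jacobian linearization $(A_s(s),B_s(s))$ of \eqref{eq:sys} at $(x_\star(s),u_\star(s))$ is stabilizable for $s=s_\alpha$ and for $s=s_\omega$.
\end{defn}

The orbit is $\cO:=x_\star(\cS)$, and its boundaries are $x_i:=x_\star(s_i)$, $i\in\{\alpha,\omega\}$. We put $\lambda_i:=\rho'(s_i)$, so that $\lambda_\omega\le0\le\lambda_\alpha$, and call $\lambda_\alpha$ the \emph{departure rate}.

\begin{defn}
A \emph{projection operator} is a map $p(x)=\max(s_\alpha,\min(\hat p(x),s_\omega))$, where $\hat p$ is $\mathcal C^2$ in a neighborhood of $\cO$ and $\hat p(x_\star(s))=s$ on $\cS$.\footnote{This is Definition 3 of \citet{SS}, with the $\mathcal C^2$ extension beyond the ends of the tube, which they use in proving their Proposition 7, made explicit.}
\end{defn}

Let $\cP(s):=D\hat p(x_\star(s))$, so that $\cP\cF\equiv1$, and let $\cE:=I-\cF\cP$. With the error $e(x):=x-x_\star(p(x))$ and a smooth gain $K:\cS\to\R^{m\times n}$, the control law is
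\begin{equation}\label{eq:law}
u=u_\star(p)+K(p)e .
\end{equation}
We write $A_{cl}:=A_s+B_sK$. The orbit is \emph{exponentially stable} if there are $C,\mu>0$ such that $\dist(\cO,x(t))\le C\exp(-\mu t)\dist(\cO,x(0))$ for all $t\ge0$ and all solutions starting sufficiently close to $\cO$.

We shall also allow a linear filter with state $\chi\in\R^\ell$:
\begin{equation}\label{eq:dynlaw}
u=u_\star(p)+K_{11}(p)e+K_{12}(p)\chi,\qquad \dot\chi=K_{21}(p)e+K_{22}(p)\chi .
\end{equation}
This is just \eqref{eq:law} for the \emph{extension of order $\ell$}, obtained by appending $\dot\chi=v$ to \eqref{eq:sys}, with new inputs $v$, orbit $\cO\times\{0\}$, and the same $p$.

\begin{defn}
A \emph{certificate} is a smooth gain $K$ together with a $\mathcal C^1$ matrix function $R(s)\succ0$ such that
\begin{subequations}\label{eq:cert}
\begin{align}
\sym[R(s_i)A_{cl}(s_i)]&\prec0, && i\in\{\alpha,\omega\},\label{eq:certa}\\
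\zeta\T\big[\rho R'+2R(\cE A_{cl}-\rho\cF\cP')\big]\zeta&<0, && s\in\cS,\quad 0\ne\zeta\in\ker\cP(s).\label{eq:certb}
\end{align}
\end{subequations}
\end{defn}

These are the hypotheses of Theorem 10 in \citet{SS}, written as inequalities.\footnote{They are stated there as equations with positive definite forcing terms. For the certificates constructed below, those terms can be taken smooth when the data are smooth.} They imply that $\cO$ is exponentially stable under \eqref{eq:law}, with Lyapunov function $e\T R(p)e$.

\begin{prob}\label{prob}
Given a PtP maneuver, determine the projection operators for which (a) a certificate exists; (b) some control law \eqref{eq:dynlaw}, of any order $\ell\ge0$, makes the orbit exponentially stable.
\end{prob}

\section{Preliminaries}

\subsection{Boundary data}

At $s_\alpha$, let $(A,B,F,P,U,\lambda)$ denote the value of $(A_s,B_s,\cF,\cP,u_\star',\rho')$. At $s_\omega$ we do the same but reverse the signs of $F$, $P$ and $U$, so that $F$ points into the orbit in both cases. Differentiating \eqref{eq:man} gives the first of the properties
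\begin{equation}\label{eq:data}
AF+BU=\lambda F,\qquad PF=1,\qquad (A,B)\text{ is stabilizable}.
\end{equation}
Any tuple satisfying \eqref{eq:data} will be called \emph{boundary data}.

For a constant gain $K$, let $A_K:=A+BK$ and $E:=I-FP$, and let $A_\perp$ be the restriction of $EA_K$ to $\ker P$. Denote the characteristic polynomials of $A_K$ and $A_\perp$ by $a_K$ and $b_K$, and put
\[
G_K(z):=P(zI-A_K)^{-1}B,\qquad H_K(z):=P(zI-A_K)^{-1}F .
\]
In a basis consisting of $F$ and a basis of $\ker P$, the lower right block of $A_K$ represents $A_\perp$. Hence
\begin{equation}\label{eq:cramer}
b_K(z)=P\adj(zI-A_K)F,\qquad H_K=b_K/a_K .
\end{equation}
Since $(zI-A_K)F=(z-\lambda)F+B(U-KF)$, we also have
\begin{equation}\label{eq:sens}
(z-\lambda)H_K(z)+G_K(z)(U-KF)=1 .
\end{equation}

\subsection{Reduction to the boundaries}

With $K=K(s_i)$ and the origin moved to $x_i$, the first approximation of the closed loop at $x_i$ is
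\begin{equation}\label{eq:model}
\dot x=A_Ke+\lambda Fr,\qquad r:=\max(Px,0),\qquad e:=x-Fr .
\end{equation}
Along a solution, $\dot r=0$ at almost every time at which $r=0$. Thus, for almost all $t$,
\begin{equation}\label{eq:modes}
\text{either}\quad r=0,\ \ \dot e=A_Ke,\qquad\text{or}\quad r>0,\ \ Pe=0,\ \ \dot e=A_\perp e,\ \ \dot r=\lambda r+PA_Ke .
\end{equation}
These two approximations alone decide exponential stability.

\begin{prop}\label{prop:red}
The orbit is exponentially stable under \eqref{eq:law} if and only if, at both boundaries, (i) $A_\perp$ is Hurwitz, and (ii) $e(t)\to0$ along every solution of \eqref{eq:model}. In that case $a_K$ and $b_K$ are positive on $[0,\infty)$.
\end{prop}

\subsection{Zeros of a projection operator}

\begin{defn}
Consider boundary data with $\lambda\ge0$, and let $A_K$ be Hurwitz. The \emph{zeros} $z_1,\dots,z_k$ of the data are the common zeros in $\Cp$ of the entries of $G_K$, repeated according to their common multiplicity. We put $d(z):=\prod_j(z-z_j)$. The \emph{zeros of the projection operator} are those of the boundary data at $s_\alpha$.
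\end{defn}

Thus they are the transmission zeros in $\Cp$ of the linearization at $x_\alpha$ with output $\hat p$. If $d(0)\ne0$, we define the nonnegative numbers
\begin{equation}\label{eq:Delta}
\Delta:=\sum_{j=1}^k\frac1{z_j},\qquad \Lambda:=2\Delta^2+\sum_{j=1}^k\frac1{|z_j|^2}.
\end{equation}
We need the following form of the standard description of zeros by a Sylvester equation.

\begin{lem}\label{lem:zeros}
Let $Z$ be a real square matrix with spectrum in $\Cp$, and let $\nu$ be a real column. For any boundary data, the equations
\begin{equation}\label{eq:syl}
Z\Xi-\Xi A=\nu P,\qquad \Xi B=0
\end{equation}
have at most one solution $\Xi$, and a solution satisfies $(Z-\lambda I)\Xi F=\nu$. If $\lambda\ge0$, then $d$ does not depend on $K$ and $d(\lambda)\ne0$. Moreover, \eqref{eq:syl} is then solvable if and only if $d(Z)\nu=0$, in which case $d(Z)\Xi=0$.
\end{lem}

An extension has the same departure rate and the same zeros as the original system, since the gain $\diag(K,-I)$ gives it the transfer matrix $[G_K,0]$.

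\subsection{The certificate as a Popov criterion}

Since $\rho(s_i)=0$, the conditions \eqref{eq:cert} reduce at a boundary to
\begin{equation}\label{eq:bd}
e\T RA_Ke<0\quad(e\ne0),\qquad \zeta\T RA_\perp\zeta<0\quad(0\ne\zeta\in\ker P).
\end{equation}
By \eqref{eq:modes}, these inequalities imply (i) and (ii) in Proposition~\ref{prop:red} when $R\succ0$. They turn out to be an instance of the criterion of \citet{Popov}.

\begin{lem}\label{lem:popov}
Fix boundary data and a gain $K$. A matrix $R\succ0$ satisfies \eqref{eq:bd} if and only if there are $\beta,\tau>0$ such that
\begin{equation}\label{eq:popov}
e\T R(A_Ke+Fw)-\beta w(\tau Pe+PA_Ke+w)<0\quad\text{for all }0\ne(e,w)\in\R^n\times\R .
\end{equation}
Such an $R$ exists if and only if $A_K$ is Hurwitz and $\re[(z+\tau)H_K(z)]>0$ on $\Cp$ for some $\tau>0$.
\end{lem}

In the variables $W=\beta R^{-1}$ and $Y=KW$, condition \eqref{eq:popov} becomes
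\begin{equation}\label{eq:lmi}
W\succ0,\qquad
\begin{bmatrix}\sym[AW+BY]&F-(\tau W+AW+BY)\T P\T\\ F\T-P(\tau W+AW+BY)&-2\end{bmatrix}\prec0,
\end{equation}
which is an LMI for each fixed $\tau$.

\section{Main results}\label{sec:main}

The first result solves part (a) of Problem~\ref{prob}.

\begin{thm}\label{thm:cert}
Given a PtP maneuver and a projection operator with zeros $z_1,\dots,z_k$, a certificate exists if and only if no $z_j$ is at the origin and
\begin{equation}\label{eq:main}
\rho'(s_\alpha)\sum_{j=1}^k\frac1{z_j}<1 .
\end{equation}
The same condition is necessary and sufficient for an extension of any order to have a certificate.
\end{thm}

The theorem is a speed limit on the departure. Nonzero imaginary zeros cancel in pairs in \eqref{eq:main}, and the relative degree of $\hat p$ plays no role. Nor do the final equilibrium and the interior of the maneuver. When the condition holds, a gain can be computed without discretizing a differential LMI.

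\begin{prop}\label{prop:design}
Assume the condition of Theorem~\ref{thm:cert}, and take any $\tau>0$ with $\lambda_\alpha(\Delta+\tau\Lambda)<1$. Then \eqref{eq:lmi} has a solution $(W_i,Y_i)$ at each boundary $i\in\{\alpha,\omega\}$. Given such solutions, let $K(s)$ and $R_0(s)$ be the affine functions with $K(s_i)=Y_iW_i^{-1}$ and $R_0(s_i)=W_i^{-1}$. Then $K$ and $R(s)=\exp(-\kappa s)R_0(s)$ form a certificate for all sufficiently large $\kappa$.
\end{prop}

When \eqref{eq:main} fails, the orbit may still be stabilizable, although no Lyapunov function of the above kind will show it. The second result identifies the obstruction which no gain and no filter can remove, and so solves part (b).

\begin{thm}\label{thm:dyn}
Given a PtP maneuver and a projection operator, there is a control law \eqref{eq:dynlaw}, of some order $\ell\ge0$, which makes $\cO\times\{0\}$ exponentially stable if and only if the operator has no zero in the real interval $[0,\rho'(s_\alpha)]$.
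\end{thm}

If exactly one zero has positive real part, then it is real, and \eqref{eq:main} says that it exceeds $\lambda_\alpha$. The two theorems therefore give the following.

\begin{cor}\label{cor:one}
Suppose that at most one zero, counted with multiplicity, has positive real part. Then the following are equivalent: a certificate exists; some static law \eqref{eq:law} makes $\cO$ exponentially stable; no zero lies in $[0,\lambda_\alpha]$. \qed
\end{cor}

The next example shows what can happen between the two conditions.

\begin{exmp}\label{ex:chain}
Consider $y^{(n)}=u$ with $x=\col(y,\dot y,\dots,y^{(n-1)})$, and the maneuver given by $y=s\in[0,1]$ and $\dot s=\rho(s)=\lambda s(1-s)$, $\lambda>0$. Then $x_\star$ is polynomial and $\cF(0)=\col(1,\lambda,\dots,\lambda^{n-1})$.

Let $d$ be any real monic polynomial of degree $n-1$ with all roots in $\Cp\setminus\{\lambda\}$. Let $c$ be the row of coefficients of $d/d(\lambda)$ in ascending order, and take $\hat p(x)=y+c\,(x-x_\star(y))$. Then $\cP(0)=c$ and $G_K=d/(d(\lambda)a_K)$, so the zeros of this operator are the roots of $d$. For every gain $K=K(s_\alpha)$, \eqref{eq:cramer} and \eqref{eq:sens} give
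\begin{equation}\label{eq:chain}
a_K(z)=(z-\lambda)b_K(z)+c_0\,d(z)\quad\text{for some }c_0\in\R .
\end{equation}

Suppose first that $a_K$ and $b_K$ are Hurwitz, and thus have positive coefficients. Then $c_0d(0)=a_K(0)+\lambda b_K(0)>0$ and
\[
\Delta=-\frac{d'(0)}{d(0)}=\frac{b_K(0)-a_K'(0)-\lambda b_K'(0)}{a_K(0)+\lambda b_K(0)}<\frac1\lambda ,
\]
where primes denote $d/dz$. For this system, \eqref{eq:main} is therefore necessary for any static law which exponentially stabilizes $\cO$ with $A_{cl}(s_\alpha)$ Hurwitz, however stability is proved.

Now let $n=4$, $\lambda=1$ and $d(z)=(z-1.1)^3$, and suppose that some static law is exponentially stabilizing. By Proposition~\ref{prop:red}, $b_K$ is a Hurwitz cubic and $a_K$ is positive at $0.95$ and at $2.1$. Hence \eqref{eq:chain} yields the contradiction
\[
14.8\,b_K(0.95)<-c_0<1.1\,b_K(2.1)\le1.1\Big(\frac{2.1}{0.95}\Big)^3b_K(0.95)<11.9\,b_K(0.95).
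\]
So no static gain works, whereas a filter does by Theorem~\ref{thm:dyn}. The corresponding extension is itself a system of the form \eqref{eq:sys}. It has the same departure rate and zeros, and it does admit a static gain. These numbers alone therefore cannot decide the static problem in general.
\end{exmp}

\section{Configuration-based operators for underactuated mechanical systems}\label{sec:mech}

Consider a mechanical system with one degree of underactuation,
\begin{equation}\label{eq:mech}
\mathbf M(q)\ddot q+\mathbf C(q,\dot q)\dot q+\mathbf G(q)=\mathbf B_uu,\qquad q\in\R^{n_q},\quad u\in\R^{n_q-1}.
\end{equation}
Here $x=\col(q,\dot q)$, the coefficients are smooth, $\mathbf M\succ0$, the term $\mathbf C\dot q$ is quadratic in $\dot q$, and $\mathbf B_u$ is constant and of full rank. Let $\mathbf B_u^\perp$ be a nonzero row with $\mathbf B_u^\perp\mathbf B_u=0$. At the initial configuration $q_\alpha$, the inertia and the stiffness of the passive equation are the rows
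\[
\mathbf m:=\mathbf B_u^\perp\mathbf M(q_\alpha),\qquad \mathbf k:=\mathbf B_u^\perp D\mathbf G(q_\alpha).
\]
By \eqref{eq:data}, $\cF(s_\alpha)=\col(\mathbf v,\lambda_\alpha\mathbf v)$, where the direction of departure $\mathbf v$ satisfies
\begin{equation}\label{eq:depart}
(\lambda_\alpha^2\mathbf m+\mathbf k)\mathbf v=0 .
\end{equation}

\begin{prop}\label{prop:mech}
Consider a PtP maneuver of \eqref{eq:mech} and a projection operator with $\hat p=\hat p(q)$. If $D\hat p(q_\alpha)$ is a multiple of $\sigma\mathbf m+\mathbf k$ for some $\sigma\in[0,\lambda_\alpha^2]$, then no control law \eqref{eq:law} or \eqref{eq:dynlaw} makes the orbit exponentially stable. In every other case a certificate exists, and Proposition~\ref{prop:design} provides a static gain.
\end{prop}

For $n_q=2$ and $\lambda_\alpha>0$, the excluded gradients fill a sector. The obstruction then cannot, in general, be removed by a small change of the operator.

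\begin{exmp}
A pendulum of length $l$ on a cart has the passive equation $\ddot y\cos\phi+l\ddot\phi-g\sin\phi=0$, where $y$ is the position of the cart. For a maneuver which leaves the upright position with $\lambda_\alpha>0$, we have $\sigma\mathbf m+\mathbf k=[\sigma,\ \sigma l-g]$. Taking $\sigma=0$ shows that an operator which near the start depends only on $\phi$ is always excluded.

Suppose instead that it depends there only on $y+h\sin\phi$, the horizontal position of the point at height $h$ on the rod. It is then excluded exactly when $h\le l-g/\lambda_\alpha^2$. By \eqref{eq:depart}, $l-g/\lambda_\alpha^2$ is the height of the point about which the rod initially turns. Progress must thus be measured above that point. In particular, the position of the cart can be used if and only if $\lambda_\alpha<\sqrt{g/l}$.
\end{exmp}

\section{Application to non-prehensile manipulation}

\citet[Sec.~6]{SS} study a ball rolling on an actuated frame, such as the ``butterfly'' robot. The coordinates are the frame angle $\theta$ and the ball angle $\varphi$, and the operator is $\hat p=\varphi$. Maneuvers are planned along $q=\col(\Theta(s)-\psi(s),s)$ with $\Theta(s_\alpha)=0$, where $\psi$ is the tangential angle of the ball's path.

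Let $m_b$, $r_b$ and $J_b$ be the mass, radius and inertia of the ball, and let $\zeta(\varphi)$ be the arc length of its path. Let $h_b>0$ be the initial height of its center above the axis of the frame, and put $D_b:=m_bh_b+J_b/r_b$. Their model gives, with all functions evaluated at $s_\alpha$,
\[
\mathbf m=\big[-D_b\zeta',\ (m_b+J_b/r_b^2)\zeta'^2\big],\qquad \mathbf k=m_bg\zeta'\,[1,\ \psi'],\qquad \mathbf v=\col(\Theta'-\psi',1).
\]
The row $\sigma\mathbf m+\mathbf k$ is a multiple of $[0,1]$ only for $\sigma=m_bg/D_b$. By Proposition~\ref{prop:mech}, the ball angle can therefore be used if and only if
\[
\lambda_\alpha<\sqrt{m_bg/D_b}.
\]
For the parameters of their simulation, this limit is about $9.7\ \mathrm{s}^{-1}$.

The test can be applied already at the planning stage. Write $\mathbf m\mathbf v=\alpha_0-D_b\zeta'\Theta'$, where $\alpha_0:=(m_b+J_b/r_b^2)\zeta'^2+D_b\zeta'\psi'$. Then \eqref{eq:depart} reads $\lambda_\alpha^2D_b/(m_bg)=1-\alpha_0/(\mathbf m\mathbf v)$. If $\alpha_0>0$, as on a concave part of the frame, the condition is thus
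\[
\Theta'(s_\alpha)<\alpha_0/(D_b\zeta').
\]
The simulated maneuver starts at the concave waist of the frame with $\Theta'(s_\alpha)<0$, so a certificate for it was bound to exist.

\section{Discussion}

\textbf{Why the initial equilibrium?} By \eqref{eq:sens}, the function $(z-\lambda)H_K(z)$ behaves like a sensitivity function. For a stabilizing $K$ and $\lambda\ge0$, it vanishes at $\lambda$ and equals one at the zeros. The departure rate thus acts as an unstable open-loop pole, which has no counterpart at the final equilibrium.

Both conditions then have classical relatives. The sum $\sum_j1/z_j$ measures the unavoidable cost of non-minimum phase zeros in linear feedback design \citep{Mid,QD}, while here it decides feasibility. The condition in Theorem~\ref{thm:dyn} is the parity interlacing property of \citet{YBL} for a strictly proper plant with these zeros and the single unstable pole $\lambda$. That property only concerns the stability of the two linear pieces in \eqref{eq:modes}, and the proof must in addition control the switching between them. Path following is known to remove limitations which such zeros impose on tracking \citep{AHK}. Our results show that a limitation reappears when the motion starts from rest and its progress is read from the state.

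\textbf{What remains open.} We have not characterized stabilizability by static gains when no zero lies in $[0,\lambda_\alpha]$ but \eqref{eq:main} fails. By Example~\ref{ex:chain}, any such characterization needs more data than the zeros. Our negative results concern exponential stability and control laws of the form \eqref{eq:law} or \eqref{eq:dynlaw}. Our positive results are local, and give no bound on the filter order or on the transients along the interior of the maneuver. Shaping the gain in the interior therefore remains important for performance.

\section{Conclusion}

For PtP maneuvers, the projection operator cannot be chosen freely. The Lyapunov conditions of \citet{SS} are feasible exactly when the operator has no zero at the origin and $\rho'(s_\alpha)\sum_j1/z_j<1$. Exponential stabilization with a linear filter is possible exactly when no zero lies in $[0,\rho'(s_\alpha)]$. Both tests use only the linearization at the initial equilibrium, and they agree for configuration-based operators in mechanical systems with one degree of underactuation.

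\appendix
\numberwithin{equation}{section}
\section{Appendix}

\subsection{Proof of Proposition~\ref{prop:red}}

We work in a compact neighborhood of $\cO$ on which the closed-loop field $f_{cl}$ has Lipschitz constant $L$. The function $e$ is Lipschitz and vanishes on $\cO$, and $\dist(\cO,x)\le\|e(x)\|$. Hence $\|e\|$ and the distance to $\cO$ are equivalent. Since $\cO$ is invariant, comparison with the solution from a nearest point of $\cO$ gives
\begin{equation}\label{eq:gron}
\|e(x(t))\|\le C\exp(Lt)\|e(x(0))\| .
\end{equation}
Taylor expansion about $x_\star(p)$ gives $f_{cl}(x)=\cF(p)\rho(p)+A_{cl}(p)e+O(\|e\|^2)$, uniformly in $p$. Where $s_\alpha<p<s_\omega$, we have $D\hat p(x)=\cP(p)+O(\|e\|)$ and $\hat p(x)=\hat p(x_\star(p))$. Therefore
\begin{equation}\label{eq:tube}
\dot p=\rho(p)+O(\|e\|),\quad \dot e=\cE(p)A_{cl}(p)e+O\big(\rho(p)\|e\|+\|e\|^2\big),\quad \cP(p)e=O(\|e\|^2).
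\end{equation}

\emph{Rescaling.} Let $x^j(\cdot)$ be solutions with $x^j(0)\to x_i$ and $\epsilon_j:=\|e(x^j(0))\|>0$. We claim that a subsequence of $e(x^j(t))/\epsilon_j$ converges, uniformly on bounded time intervals, either to the error along a solution of \eqref{eq:model} or to a solution of $\dot\zeta=A_\perp\zeta$ in $\ker P$. After passing to a subsequence, there are two cases.

In the first, $(x^j(0)-x_i)/\epsilon_j$ converges. As $\epsilon\to0^+$, the functions $f_{cl}(x_i+\epsilon x)/\epsilon$ and $e(x_i+\epsilon x)/\epsilon$ converge locally uniformly to the field and the error in \eqref{eq:model}. That field is globally Lipschitz, so the claim follows from Gr\"onwall's inequality.

In the second, $\|x^j(0)-x_i\|/\epsilon_j\to\infty$. We have $\|x^j(t)-x_i\|\ge\exp(-Lt)\|x^j(0)-x_i\|$. By \eqref{eq:gron}, this exceeds $\|e(x^j(t))\|$ on any given bounded interval once $j$ is large. Hence $p\ne s_i$ on that interval, while $p\to s_i$ uniformly. The claim now follows from \eqref{eq:tube}, because $\rho(s_i)=0$.

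\emph{Necessity.} An exponential estimate for $e$ passes to these limits. Up to a positive factor, the solution of \eqref{eq:model} from any $x$ with nonzero error is obtained from $x^j(0)=x_i+x/j$. Solutions with zero initial error keep zero error. Likewise, the solution from any nonzero $\zeta\in\ker P$ is obtained from $x^j(0)=x_\star(s^j)+\zeta/j^2$ with $|s^j-s_i|=1/j$. This proves (i) and (ii), and (i) gives $b_K>0$ on $[0,\infty)$.

If $A_K$ had a real eigenvalue $\kappa\ge0$, we could choose an eigenvector $x$ with $Px\le0$. Then $\exp(\kappa t)x$ would solve \eqref{eq:model} with $r=0$, contrary to (ii). Hence $a_K>0$ on $[0,\infty)$.

\emph{Sufficiency.} Assume (i) and (ii). There are $\delta>0$ and $T>1$ such that every solution starting within $\delta$ of $x_\alpha$ or $x_\omega$ satisfies $\|e(x(t))\|\le\frac12\|e(x(0))\|$ for some $t\in[1,T]$. Otherwise, counterexamples with $\delta=1/j$ and $T=j$ would have a rescaled limit of norm at least $\frac12$ on $[1,\infty)$.

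Next, choose a compact interval $\mathcal J\subset(s_\alpha,s_\omega)$ and $\epsilon,c>0$ such that the following holds whenever $\|e\|\le\epsilon$. If $p\notin\mathcal J$, then $x$ is within $\delta$ of a boundary, and if $p\in\mathcal J$, then $\dot p\ge c$. This is possible by \eqref{eq:tube}. While $\|e\|\le\epsilon$, the projection stays in $\mathcal J$ for a time of at most $T_1:=|\mathcal J|/c$, and cannot return after leaving.

Time can thus be divided into consecutive steps of two kinds. A step starting with $p\notin\mathcal J$ has length in $[1,T]$ and at least halves $\|e\|$. A step starting with $p\in\mathcal J$ has length $T_1+1$ and occurs at most once. Together with \eqref{eq:gron}, this gives $\|e(x(t))\|\le C'2^{-t/T}\|e(x(0))\|$ as long as $\|e\|\le\epsilon$, with $C'\ge1$ independent of the solution. If $\|e(x(0))\|<\epsilon/C'$, the estimate therefore holds for all $t\ge0$. \qed

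\subsection{Proof of Lemma~\ref{lem:zeros}}

Let $A_K$ be Hurwitz. Given $\Xi B=0$, the first equation in \eqref{eq:syl} is the same as $Z\Xi-\Xi A_K=\nu P$. The spectra of $Z$ and $A_K$ are disjoint, so the latter has the unique solution
\begin{equation}\label{eq:Xi}
\Xi=\int_0^\infty\exp(-Zt)\,\nu P\exp(A_Kt)\,dt .
\end{equation}
Multiplying \eqref{eq:syl} by $F$ and using \eqref{eq:data} gives $(Z-\lambda I)\Xi F=\nu$.

Now let $\lambda\ge0$. By \eqref{eq:sens}, $G_K(\lambda)\ne0$. Thus there are finitely many zeros and $d(\lambda)\ne0$. For another stabilizing gain $K_1$,
\[
G_{K_1}=G_K\big[I+(K_1-K)(zI-A_{K_1})^{-1}B\big],
\]
and the same holds with $K$ and $K_1$ exchanged. Both factors in brackets are holomorphic on $\Cp$, so $d$ is independent of the gain.

By \eqref{eq:Xi}, the $j$th column of $\Xi B$ is $G_{K,j}(Z)\nu$, where $G_{K,j}$ is the $j$th entry of $G_K$. As $a_K(Z)$ is invertible, this column vanishes if and only if the minimal polynomial of $\nu$ with respect to $Z$ divides the polynomial $a_KG_{K,j}$. The minimal polynomial has all its roots in $\Cp$. It therefore divides all these polynomials if and only if it divides $d$, that is, if and only if $d(Z)\nu=0$. In that case \eqref{eq:Xi} gives $d(Z)\Xi=0$. \qed

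\subsection{Proof of Lemma~\ref{lem:popov}}

We use the projection lemma \citep{GA}. For a real quadratic form $\Phi$ and linear maps $L_1,L_2$, it states that $\Phi(v)+(L_1v)\T X(L_2v)$ is negative definite for some matrix $X$ if and only if $\Phi$ is negative definite on both $\ker L_1$ and $\ker L_2$.

Take $\Phi(e,w)=e\T R(A_Ke+Fw)$, $L_1(e,w)=w$ and $L_2(e,w)=\col(Pe,PA_Ke+w)$. The two kernel conditions are exactly \eqref{eq:bd}. Hence \eqref{eq:bd} holds if and only if
\[
\Phi(e,w)-w\big[\beta_0Pe+\beta(PA_Ke+w)\big]
\]
is negative definite for some real $\beta_0,\beta$. Setting $e=0$ shows that $\beta>0$. By \eqref{eq:bd}, $A_K$ and $A_\perp$ are Hurwitz, so $H_K(0)>0$ by \eqref{eq:cramer}. At $(e,w)=(-A_K^{-1}F,1)$ the form equals $-\beta_0H_K(0)$. Thus $\beta_0>0$, and we take $\tau=\beta_0/\beta$.

Given \eqref{eq:popov}, evaluate its Hermitian extension at $e=(zI-A_K)^{-1}F$ and $w=1$, with $z\in\Cp$. This gives $\beta\re[(z+\tau)H_K(z)]>(\re z)\,e^*Re\ge0$.

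Conversely, let $A_K$ be Hurwitz and let the frequency condition hold. The function $(z+\tau)H_K(z)$ has the realization $(A_K,F,\tau P+PA_K,1)$, and its real part is positive on the imaginary axis and at infinity. By the strict Kalman--Yakubovich--Popov lemma, which needs no controllability \citep{Ran}, this is equivalent to \eqref{eq:popov} with $\beta=1$ for some symmetric $R$. Setting $w=0$ gives $\sym[RA_K]\prec0$, so $R\succ0$. \qed

\subsection{Proof of Theorem~\ref{thm:cert} and Proposition~\ref{prop:design}}

The core of the proof is a statement about arbitrary boundary data.

\begin{lem}\label{lem:lmi}
Let $\tau>0$. The LMI \eqref{eq:lmi} is feasible if $\lambda\le0$, and also if $\lambda>0$, $d(0)\ne0$ and $\lambda(\Delta+\tau\Lambda)<1$. Conversely, if $\lambda\ge0$ and \eqref{eq:lmi} is feasible, then $d(0)\ne0$ and $\lambda\Delta<1$.
\end{lem}

\begin{proof}
\emph{Step 1: elimination of $Y$.} Evaluate the block matrix in \eqref{eq:lmi} as a quadratic form on the row $[\xi+\eta P,\ \eta]$, where $\xi$ is a row and $\eta$ a scalar. Half of the result is $\Phi_W(\xi,\eta)+\xi BY(\xi+\eta P)\T$, with
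\[
\Phi_W(\xi,\eta):=(\xi A-\tau\eta P)W(\xi+\eta P)\T+\eta\,\xi F .
\]
If $\xi+\eta P=0$, then $\Phi_W=-\eta^2$. By the projection lemma, \eqref{eq:lmi} is thus feasible if and only if, for some $W\succ0$, the form $\Phi_W$ is negative definite on $\mathcal L:=\{(\xi,\eta):\xi B=0\}$.

Stack finitely many elements of $\mathcal L$ as the rows of a matrix $[\Xi,\boldsymbol\eta]$, and put $Q:=\Xi+\boldsymbol\eta P$ and $\tilde Q:=\Xi A-\tau\boldsymbol\eta P$. The sum of $\Phi_W$ over these rows is
\begin{equation}\label{eq:sum}
\tr(\tilde QWQ\T)+\boldsymbol\eta\T\Xi F .
\end{equation}
Note that $\tilde Q=ZQ$ is the same as \eqref{eq:syl} with $\nu=-(Z+\tau I)\boldsymbol\eta$. We shall also use
\[
J(Z,g):=g\T(Z-\lambda I)\T(Z+\tau I)g=\|Zg\|^2+(\tau-\lambda)g\T Zg-\lambda\tau\|g\|^2 .
\]
If $Z$ is invertible, $N:=Z^{-1}$ and $h:=Zg$, then
\begin{equation}\label{eq:J}
J=\|h\|^2+(\tau-\lambda)h\T Nh-\lambda\tau\|Nh\|^2 ,
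\end{equation}
and $N$ is accretive if and only if $Z$ is.

\emph{Step 2: necessity.} Let $\lambda\ge0$ and let the LMI be feasible. Take any accretive $Z$ with $d(Z)=0$, and any $g\ne0$. By Lemma~\ref{lem:zeros}, $Z-\lambda I$ is invertible, and \eqref{eq:syl} has a solution for $\nu=(Z+\tau I)(Z-\lambda I)g$. This solution satisfies $\Xi F=(Z+\tau I)g$. With $\boldsymbol\eta=-(Z-\lambda I)g\ne0$ we get $\tilde Q=ZQ$, so \eqref{eq:sum} equals $\tr(ZQWQ\T)-J(Z,g)$. This number is negative, while the trace is nonnegative. Hence $J(Z,g)>0$.

If $d(0)=0$, the scalars $Z=0$ and $g=1$ would give $J=-\lambda\tau\le0$. Thus $d(0)\ne0$. If no zero has positive real part, then $\Delta=0$ and we are done.

Otherwise, let $N_0$ be a real companion matrix whose eigenvalues are the numbers $1/z_j$ with $\re z_j>0$, and let $(N_0,h_0)$ be controllable. The solution of $N_0X+XN_0\T=h_0h_0\T$ satisfies $X\succ0$. Put $N=X^{-1/2}N_0X^{1/2}$ and $h=X^{-1/2}h_0$, so that $\sym[N]=hh\T$. Taking traces gives $\|h\|^2=2\Delta$. Hence $h\T Nh=\Delta\|h\|^2$, and consequently $\|Nh\|\ge\Delta\|h\|$. The matrix $Z=N^{-1}$ is accretive and satisfies $d(Z)=0$. With $g=Nh$, \eqref{eq:J} yields
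\[
0<J\le\big[1+(\tau-\lambda)\Delta-\lambda\tau\Delta^2\big]\|h\|^2=(1+\tau\Delta)(1-\lambda\Delta)\|h\|^2 .
\]
Therefore $\lambda\Delta<1$.

\emph{Step 3: a witness of infeasibility.} We separate and then factorize, in the manner of \citet{Ran}. Suppose that the LMI is infeasible. Then the affine set $\{(\Phi_W|_{\mathcal L},-W):W=W\T\}$ misses the open convex cone of negative definite pairs. A separating functional is a nonzero pair of positive semidefinite matrices. Writing the first as a sum of rank-one terms, we obtain $[\Xi,\boldsymbol\eta]$ with rows in $\mathcal L$ and $S\succeq0$, not both zero, such that \eqref{eq:sum} is at least $\tr(SW)$ for all symmetric $W$. This means that
\begin{equation}\label{eq:dual}
\sym[Q\T\tilde Q]=2S\succeq0,\qquad \boldsymbol\eta\T\Xi F\ge0 .
\end{equation}
In particular, $[\Xi,\boldsymbol\eta]\ne0$.

Multiplying $[\Xi,\boldsymbol\eta]$ from the left by an orthogonal matrix does not affect \eqref{eq:dual}. We may thus assume that the nonzero rows of $Q$ are linearly independent. A row with $\xi+\eta P=0$ contributes nothing to $Q\T\tilde Q$, and contributes $-\eta^2$ to $\boldsymbol\eta\T\Xi F$. So not all rows are of this kind, and deleting those which are preserves \eqref{eq:dual}. Now $Q$ has full row rank.

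If $Qv=0$, then $v\T Sv=0$. Hence $Q\T\tilde Qv=2Sv=0$, and so $\tilde Qv=0$. It follows that $\tilde Q=ZQ$ for a square matrix $Z$, which is accretive because $Q\T\sym[Z]Q=2S$. Thus $\Xi$ solves \eqref{eq:syl} with $\nu=-(Z+\tau I)\boldsymbol\eta$.

Put $g:=(Z+\tau I)^{-1}\Xi F$. Lemma~\ref{lem:zeros} gives $\boldsymbol\eta=-(Z-\lambda I)g$, so that $J(Z,g)\le0$ by \eqref{eq:dual}. Moreover $g\ne0$, since otherwise $\boldsymbol\eta=0$ and, by uniqueness, $\Xi=0$. If $\lambda\ge0$, the lemma also gives $d(Z)g=0$.

\emph{Step 4: no witness exists.} If $\lambda<0$, all three terms of $J(Z,g)$ are nonnegative and the last is positive, which is a contradiction.

Let $\lambda\ge0$. Then $d(0)\ne0$, by assumption if $\lambda>0$ and by Lemma~\ref{lem:zeros} if $\lambda=0$. Restrict $Z$ to the invariant subspace generated by $g$, using an orthonormal basis. The restriction is accretive, and its characteristic polynomial divides $d$. Its inverse $N$ is therefore accretive, with eigenvalues forming a sublist of $1/z_1,\dots,1/z_k$. The matrix $N_s:=\frac12\sym[N]\succeq0$ thus has trace at most $\Delta$. Consequently,
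\[
0\le h\T Nh\le\Delta\|h\|^2,\qquad \|N\|^2\le\tr(N\T N)=2\tr(N_s^2)-\tr(N^2)\le\Lambda .
\]
By \eqref{eq:J}, $J\ge(1-\lambda\Delta-\lambda\tau\Lambda)\|h\|^2>0$, which is again a contradiction.
\end{proof}

If a certificate exists, then \eqref{eq:bd} holds at $s_\alpha$. By Lemma~\ref{lem:popov}, \eqref{eq:lmi} is feasible there for some $\tau>0$, and Lemma~\ref{lem:lmi} gives the condition of Theorem~\ref{thm:cert}.

Conversely, assume this condition and take $\tau$ as in Proposition~\ref{prop:design}. Since $\lambda_\omega\le0$, Lemma~\ref{lem:lmi} shows that \eqref{eq:lmi} is feasible at both boundaries. By Lemma~\ref{lem:popov}, the pairs $(K(s_i),R_0(s_i))$ satisfy \eqref{eq:bd}. This gives \eqref{eq:certa} for every $\kappa$.

Let $\Psi(s,\zeta)$ be the left-hand side of \eqref{eq:certb} with $R_0$ in place of $R$. For $R=\exp(-\kappa s)R_0$, that left-hand side equals
\[
\exp(-\kappa s)\big[\Psi(s,\zeta)-\kappa\rho(s)\,\zeta\T R_0(s)\zeta\big].
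\]
On the compact set $\{(s,\zeta):\|\zeta\|=1,\ \cP(s)\zeta=0\}$, the function $\Psi$ is continuous. It is negative for $s\in\{s_\alpha,s_\omega\}$, and hence for $s$ near these points. On the rest of the set, $\rho\,\zeta\T R_0\zeta$ has a positive lower bound. So \eqref{eq:certb} holds for all large $\kappa$.

Finally, an extension has the same $\lambda_\alpha$ and the same zeros, which gives the last assertion of Theorem~\ref{thm:cert}. \qed

\subsection{Proof of Theorem~\ref{thm:dyn}}

Unless otherwise stated, the boundary data are those at $s_\alpha$.

\emph{Necessity.} Since extensions have the same zeros, it suffices to treat \eqref{eq:law} for an arbitrary system. Let $z\in[0,\lambda]$ be a zero. By Lemma~\ref{lem:zeros}, $z<\lambda$. The same lemma, with $Z=z$ and $\nu=z-\lambda$, gives a row $\xi$ with $\xi F=1$ such that $\xi(zI-A_K)=(z-\lambda)P$ for every $K$. Multiplying from the right by $\adj(zI-A_K)F$ and using \eqref{eq:cramer}, we get
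\[
a_K(z)=(z-\lambda)b_K(z).
\]
So $a_K(z)$ and $b_K(z)$ cannot both be positive, and Proposition~\ref{prop:red} excludes exponential stability.

\emph{Sufficiency.} If $\lambda=0$, Theorem~\ref{thm:cert} applies. Let therefore $\lambda>0$, and assume that no zero lies in $[0,\lambda]$. We construct a filter for which both linear pieces are stable and the Popov condition holds on the smaller half-plane $\re z\ge\lambda$. We then show that this is enough.

In the variable $\upsilon=1/(z+1)$, the sets $\Omega_0:=\Cp\cup\{\infty\}$ and $\Omega_\lambda:=\{\re z\ge\lambda\}\cup\{\infty\}$ are closed discs with real centers. A real rational function is called stable if it has no poles in $\Omega_0$. Holomorphic on a closed set means holomorphic in a neighborhood of it.

\emph{Step 1: attainable transfer functions.} Fix $K_0$ with $A_{K_0}$ Hurwitz, and put $G:=G_{K_0}$ and $M_0:=H_{K_0}/\upsilon$. Both are stable. Let $\delta(\upsilon)$ be the real monic polynomial whose roots are the common zeros of the entries of $G$ in $\Omega_0$, with multiplicities. These roots correspond to $z_1,\dots,z_k$ and to $z=\infty$. B\'ezout's identity for the numerators of $G$, as polynomials in $\upsilon$, gives a stable column $X$ with $GX=\delta$.

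For a real polynomial $\pi(\upsilon)$, the column $\upsilon X\pi$ is stable and strictly proper. Write it as $C_f(zI-A_f)^{-1}B_f$ with $A_f\in\R^{\ell\times\ell}$ Hurwitz. For the extension of order $\ell$, define a constant gain $K$ by
\[
u-u_\star=K_0e+C_f\tilde\chi,\qquad v=A_f\tilde\chi-B_fP(A_{K_0}e+BC_f\tilde\chi),\qquad \tilde\chi:=\chi+B_fPe .
\]
In the coordinates $(e,\tilde\chi)$, the extended linear closed loop with the additional input $\col(F,0)w$ is
\[
\dot e=A_{K_0}e+BC_f\tilde\chi+Fw,\qquad \dot{\tilde\chi}=A_f\tilde\chi+B_fw .
\]
Hence the extended matrix $A_K$ is Hurwitz, and
\begin{equation}\label{eq:youla}
H_K=\upsilon\,(M_0+\delta\pi).
\end{equation}

\emph{Step 2: a solution on $\Omega_\lambda$.} The shifted tuple $(A-\lambda I,B,F,P,U,0)$ also satisfies \eqref{eq:data}. By Lemmas~\ref{lem:lmi} and~\ref{lem:popov}, there are $K_1$ and $\tau>0$ such that $A_{K_1}-\lambda I$ is Hurwitz and $M=M_1:=H_{K_1}/\upsilon$ satisfies
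\begin{equation}\label{eq:shift}
\re\big[(z-\lambda+\tau)\,\upsilon M\big]>0\quad\text{on }\Omega_\lambda .
\end{equation}
(At infinity the bracket equals one.) As $(z-\lambda+\tau)\upsilon$ is continuous on the compact set $\Omega_\lambda$, \eqref{eq:shift} persists for every $M$ which is uniformly close to $M_1$ there. The function $M_1$ is holomorphic and zero-free on $\Omega_\lambda$, and positive on its real diameter. The identity
\[
H_{K_1}-H_{K_0}=G\,(K_1-K_0)(zI-A_{K_1})^{-1}F
\]
shows that $(M_1-M_0)/\delta$ is holomorphic on $\Omega_\lambda$.

\emph{Step 3: removing poles and zeros from $\Omega_0$.} We interpolate a logarithm, a device familiar from strong stabilization \citep{Vid}. By hypothesis, the roots of $\delta$ outside $\Omega_\lambda$ are not real. At each of them $M_0=(z_j+1)/(z_j-\lambda)\ne0$, by \eqref{eq:sens}.

Define $\phi:=\log M_1$ near $\Omega_\lambda$, using the branch which is real on the real diameter. Define $\phi:=\log M_0$ near each of the remaining roots, using conjugate branches at conjugate roots. Then $\phi(\bar\upsilon)=\overline{\phi(\upsilon)}$, and $(\exp\phi-M_0)/\delta$ is holomorphic wherever $\phi$ is defined.

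By Hermite interpolation, there is a real polynomial $\phi_0$ such that $(\phi-\phi_0)/\delta$ is holomorphic on the same set. Let $\pi_1$ be a Taylor polynomial of this quotient about the center of $\Omega_\lambda$, and put $M_2:=\exp(\phi_0+\delta\pi_1)$. This function is entire in $\upsilon$ and zero-free, and $(M_2-M_0)/\delta$ is holomorphic on $\Omega_0$. If the degree of $\pi_1$ is high enough, $M_2$ is so close to $M_1$ on $\Omega_\lambda$ that it satisfies \eqref{eq:shift}.

Finally, let $\pi$ be a Taylor polynomial of $(M_2-M_0)/\delta$ about the center of $\Omega_0$. It is real. If its degree is high enough, $M=M_0+\delta\pi$ is zero-free on $\Omega_0$ and satisfies \eqref{eq:shift}.

From now on, the boundary data and the gain $K$ are those of the extension given by Step 1 for this $\pi$. The matrix $A_K$ is Hurwitz, and so is $A_\perp$, by \eqref{eq:cramer} and \eqref{eq:youla}. In particular, $H_K>0$ on $[0,\infty)$. By \eqref{eq:shift} and Lemma~\ref{lem:popov} for the shifted data, some $R\succ0$ satisfies \eqref{eq:bd} with $A_K-\lambda I$ and $A_\perp-\lambda I$ in place of $A_K$ and $A_\perp$. In view of \eqref{eq:modes}, there are $C,\gamma>0$ such that all solutions of \eqref{eq:model} obey
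\begin{equation}\label{eq:slow}
\|e(t)\|\le C\exp\big((\lambda-\gamma)t\big)\|e(0)\| .
\end{equation}

\emph{Step 4: from slow growth to decay.} Let $x(\cdot)$ be a nonzero solution of \eqref{eq:model}. Its growth exponent $\beta:=\limsup_{t\to\infty}t^{-1}\log\|x(t)\|$ is finite. We show that $e(t)\to0$.

Suppose that $\beta\ge\lambda$, and put $C_1:=\int_0^\infty\|PA_K\exp(A_\perp t)\|\,dt$. Since $x=e+Fr$, \eqref{eq:slow} implies that $r(t_0)>C_1\|e(t_0)\|$ at some time $t_0$. By \eqref{eq:modes}, for $t\ge t_0$ and as long as $r>0$, we have $r(t)\ge r(t_0)-C_1\|e(t_0)\|>0$. Thus $r$ never vanishes again, and $e(t)\to0$ because $A_\perp$ is Hurwitz.

Suppose instead that $\beta<\lambda$. For $\kappa\in[0,\lambda)$, let $h_\kappa(x):=P(\kappa I-A_K)^{-1}x$. For $\kappa=0$ this is, up to a factor, the functional used by \citet{Sim} at nonsmooth folds. From $\dot x=A_Kx+(\lambda I-A_K)Fr$ we obtain
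\begin{equation}\label{eq:h}
\dot h_\kappa=\kappa h_\kappa+(r-Px)+c_\kappa r\ \ge\ \kappa h_\kappa+c_\kappa r,\qquad c_\kappa:=(\lambda-\kappa)H_K(\kappa)>0 .
\end{equation}
If $h_\kappa(x(t))>0$ at some time, then \eqref{eq:h} forces $\beta\ge\kappa$. Put $\kappa_0:=\max(\beta,0)$. It follows that $h_\kappa(x(t))\le0$ for all $t\ge0$ and all $\kappa\in(\kappa_0,\lambda)$. By continuity, the same holds for $\kappa=\kappa_0$.

Since $A_K$ is Hurwitz, there are a Euclidean norm $|\cdot|$ and $\gamma_1,C_2>0$ such that $\frac{d}{dt}|x|\le-\gamma_1|x|+C_2r$. Let $\epsilon:=c_{\kappa_0}/C_2$ and $V:=\epsilon|x|-h_{\kappa_0}(x)$. Along the solution we have $\epsilon|x|\le V\le C_3|x|$ for some $C_3$, and \eqref{eq:h} gives
\[
\dot V\le\kappa_0V-\epsilon(\kappa_0+\gamma_1)|x|\le\big(\kappa_0-\epsilon\gamma_1/C_3\big)V .
\]
Hence $\beta<\kappa_0=\max(\beta,0)$, which is possible only if $\beta<0$. So $x(t)\to0$, and therefore $e(t)\to0$.

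\emph{Step 5: conclusion.} The extension thus has a gain at $s_\alpha$ which satisfies (i) and (ii) of Proposition~\ref{prop:red}. Since $\lambda_\omega\le0$, Lemmas~\ref{lem:lmi} and~\ref{lem:popov} give the same extension a gain at $s_\omega$ which satisfies \eqref{eq:bd} for some $R\succ0$, and hence also (i) and (ii). By Proposition~\ref{prop:red}, the affine interpolation of these two gains makes $\cO\times\{0\}$ exponentially stable. \qed

\end{document}
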